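# One Calibration Level Suffices under Generic Known Markov Dynamics: Minimax Rates for Sparse Target Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse target calibration, a model must be transferred to every label level although target data exist at only a few. The marginal target distributions at those levels are known not to determine the others. We show that the time order of the calibration data can supply the missing information. We assume that readings come from an ergodic finite-state Markov chain, whose transition matrix at each level is known from the source domain, through an unknown memoryless sensor shared by all levels. The sensor is otherwise an arbitrary noisy channel into $[0,1]^d$.

Suppose that the transition matrix at one calibrated level avoids a fixed algebraic hypersurface. Then one recording of length $n$ at that level yields all unseen distributions with Wasserstein error $O(n^{-1/\max(d,6)})$, uniformly over sensors, up to a logarithm when $d=6$. The exponent does not depend on the number of states. It is optimal for every design whose stationary laws do not span the unseen ones, and for $d\ge7$ the rate equals that of sampling the unseen levels directly. We also characterize the minimax exponent for all ergodic finite-state dynamics and all finite designs, and prove uniform consistency for a class of continuous-state Gaussian dynamics.

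## 1 Introduction

A healthy machine can be recorded cheaply, but a recording at a prescribed fault severity usually requires damaging one. Anonymous (2027) formalize the resulting transfer problem as *sparse target calibration*. The source domain covers all severity levels, and the target domain covers only a subset $\mathcal A$. For target distributions that are $L_t$-Lipschitz in the level, they prove that the unseen distributions cannot be estimated with worst-case Wasserstein error below $L_t\rho(\mathcal A)$. Here $\rho(\mathcal A)$ is the weighted distance from the unseen levels to $\mathcal A$. Their risk bound contains a corresponding coverage term, which more data cannot reduce.

This leaves open when the unseen levels *can* be learned, and in particular whether the healthy level alone can ever be enough. The lower bound lets the target vary with no relation to the source. It also represents each level by a marginal distribution, whereas the data in these applications are recordings.

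We study the cross-sensor version of the problem, in which the same physical dynamics are observed through a new and unknown sensor. Marginals still leave a nonvanishing error in this model. Recordings remove it for almost all dynamics, because the known way in which the machine moves between states reveals how the sensor responds to each state.

The first three results below concern known, ergodic, finite-state dynamics and an arbitrary memoryless sensor.

- **The rate for every design.** The minimax error at the unseen levels is $n^{-1/\max(d,2\kappa)}$, up to a logarithm when $d=2\kappa$. The exponent $\kappa$ is an algebraic invariant of the dynamics and the design (Theorem 1).
- **One generic level suffices.** If one calibrated transition matrix is generic, then $\kappa\le3$ for any number $N$ of states. When the stationary laws at all levels span $\mathbb R^N$, that level alone gives the same exponent as any $N-1$ levels that include it. Each fixed sensor that depends on the state is calibrated at the direct-sampling rate in every dimension (Theorem 2).
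- **Structured dynamics.** In any analytic one-parameter family on a compact interval whose transition matrices are not all singular, all but finitely many single levels give a polynomial rate (Theorem 3).
- **Continuous states.** A Gaussian process with sufficiently many nonresonant modes identifies every memoryless sensor up to the sign of its input. This gives uniform consistency at finitely many unseen levels with symmetric state densities (Theorem 4).

## 2 Related Work

**Calibration from marginal distributions.** The problem and the Wasserstein criterion come from Anonymous (2027). Shrestha & Fu (2024) identify an invertible translation by matching several sufficiently diverse conditional distributions. Botvinick-Greenhouse & Yang (2026) show that more than $2d+1$ generic densities determine a diffeomorphism of a compact $d$-manifold. Both need several distributions and a deterministic invertible shift. We use one level and allow the sensor to add noise and merge states.

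**Hidden Markov models.** It is well known that temporal dependence identifies emission laws. With a full-rank ergodic transition matrix, they are identified up to relabeling if they are linearly independent (Gassiat et al., 2016) or merely distinct (Alexandrovich et al., 2016). De Castro et al. (2016) give rates for linearly independent emissions.

The closest work is by Abraham et al. (2021; 2023), who obtain minimax rates for *two* states as the emissions merge. A sixth power of the separation appears there, as does a bound on relative entropy by moment differences for weakly dependent chains. Pham et al. (2026) prove separation-dependent inverse inequalities without rank restrictions. These papers also treat the transition matrix as unknown, whereas our source domain supplies it. In return, we obtain rates for any number of states that are uniform over all emissions, with a generic exponent independent of that number.

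**Moment methods.** For $N$-component mixtures, the worst-case rate is $n^{-1/(4N-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). Theorem 3 uses the interpolation argument of Wu and Yang. Third moments govern multi-reference alignment for generic signals (Perry et al., 2019). In Theorem 2, genericity concerns only the known dynamics, and the unknown sensor is unrestricted. We also borrow the modulus-of-continuity viewpoint of Donoho & Liu (1991) and the use of polynomial ideals in singular models (Watanabe, 2009).

**Scenery reconstruction.** Correlations along a known random walk can reconstruct a coloring of a cycle or finite abelian group (Matzinger & Lember, 2006; Finucane et al., 2014). We use the same Vandermonde separation of modes. For continuous hidden states, Dumont & Le Corff (2017) treat observations with additive Gaussian noise. Theorem 4 needs neither an additive noise model nor an injective sensor.

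## 3 Problem Formulation

Let $\mathcal C\subset\mathbb R$ be the set of levels, $\mathcal A\subset\mathcal C$ a finite nonempty calibration set, and $\mathcal U=\mathcal C\setminus\mathcal A$ the nonempty set of unseen levels.

At level $c$, the machine state $(Z_t)$ is a stationary Markov chain on $[N]=\{1,\dots,N\}$, where $N\ge2$. Its transition matrix $P_c$ is irreducible and aperiodic, with stationary law $\mu_c$, written as a row vector. As in the lower bound of Anonymous (2027), the learner has complete source information, so all the $P_c$ are known.

A *sensor* is a Markov kernel $K$ from $[N]$ to $[0,1]^d$. Given the states, the target readings are independent, with $X_t\sim K(\cdot\mid Z_t)$. The sensor is unknown and does not depend on the level. The target distribution at level $c$ is $Q^c=\mu_cK$. If $c\mapsto\mu_c$ is Lipschitz, then $c\mapsto Q^c$ is Lipschitz in $W_1$, as that paper assumes.

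The learner receives independent recordings $X^a_1,\dots,X^a_n$, one for each $a\in\mathcal A$. The minimax error is

$$
\mathcal E_n(\mathcal A)=\inf_{\widehat Q}\ \sup_K\ \mathbb E\sup_{u\in\mathcal U}W_1(\widehat Q^u,Q^u).
$$

For finite $\mathcal U$, replacing the inner supremum by a positively weighted sum changes only constants.

For $n\ge2$ and $\kappa\in[1,\infty]$, put

$$
r_n(\kappa)=n^{-1/\max(d,2\kappa)},\qquad
\bar r_n(\kappa)=\begin{cases}r_n(\kappa)\log n,&d=2\kappa,\\ r_n(\kappa),&\text{otherwise.}\end{cases}
$$

Thus $r_n(\infty)=1$. We call $\bar r_n(1)$ the *direct-sampling rate*. It is the standard bound for estimating a distribution from $n$ independent draws (Weed & Bach, 2019).

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, the dynamics and $\mathcal A$. They do not depend on $n$ or $K$.

## 4 Minimax Rates at Unseen Levels

### 4.1 Lagged Correlations and the Calibration Exponent

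For $f\in\mathbb R^N$ and a finite set $T$ of times, let

$$
M^a_T(f)=\mathbb E_a\prod_{t\in T}f(Z_t).
$$

This is a known homogeneous polynomial of degree $|T|$. A bounded test function $\psi$ has the response vector $K\psi(z)=\int\psi\,dK(\cdot\mid z)$. Conditional independence gives

$$
\mathbb E\prod_{t\in T}\psi(X^a_t)=M^a_T(K\psi).\tag{1}
$$

Let $\mathfrak J\subset\mathbb R[f,g]$ be the ideal generated by all differences $M^a_T(f)-M^a_T(g)$ with $a\in\mathcal A$. By Hilbert's basis theorem, there is an $L$ such that the differences with $T\subset[L]$ generate it. Define

$$
D(f,g)=\max_{a\in\mathcal A,\ T\subset[L]}|M^a_T(f)-M^a_T(g)|.
$$

For each $h\in\mathfrak J$ there is then a constant $C_h$ such that

$$
|h(f,g)|\le C_hD(f,g)\qquad\text{for }f,g\in[-1,1]^N.\tag{2}
$$

Write $\|v\|_{\mathcal U}=\sup_{u\in\mathcal U}|\mu_uv|$, and set

$$
\omega(\eta)=\sup\{\|f-g\|_{\mathcal U}:\ f,g\in[-1,1]^N,\ D(f,g)\le\eta\}.
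$$

**Lemma 1 (Calibration exponent).** *There is a unique $\kappa=\kappa(\mathcal A)\in[1,\infty]$, rational if finite, such that $\omega(\eta)\asymp\eta^{1/\kappa}$ for $0<\eta\le1$.*

### 4.2 Why Marginals Are Not Enough

Call $\mathcal A$ *spanning* if every $\mu_u$ lies in the linear span of $\{\mu_a:a\in\mathcal A\}$. When the laws $(\mu_c)_{c\in\mathcal C}$ span $\mathbb R^N$, this requires at least $N$ calibration levels.

**Proposition 1.** *If $\mathcal A$ is spanning, then $\kappa=1$. Otherwise $\kappa\ge3$, and estimators given only the exact marginals $(Q^a)_{a\in\mathcal A}$ have worst-case error bounded below by a positive constant.*

Appendix A proves Lemma 1 and Proposition 1. Sharing a sensor across levels therefore does not by itself remove the obstruction found by Anonymous (2027).

### 4.3 The Rate for Every Design

**Theorem 1 (Minimax rate).** *For all dynamics and calibration sets as in Section 3,*

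$$
r_n(\kappa(\mathcal A))\ \lesssim\ \mathcal E_n(\mathcal A)\ \lesssim\ \bar r_n(\kappa(\mathcal A)).
$$

Appendices B and C prove the two bounds. The main step in the lower bound shows that, for weak binary sensors, the relative entropy between entire recordings is $O(nD^2)$. Long-range or high-order statistics therefore cannot improve the exponent.

### 4.4 One Level under Generic Dynamics

**Theorem 2 (Single-level calibration).** *For each $N$ there is a nonzero polynomial $\Phi_N$ on the affine space of $N\times N$ matrices with unit row sums that has the following property. Suppose $\Phi_N(P_a)\ne0$ for some $a\in\mathcal A$. Then, whatever the dynamics at the other levels:*

1. *$\kappa(\mathcal A)=3$ unless $\mathcal A$ is spanning. Hence, for every such nonspanning design,*
$$
\mathcal E_n(\mathcal A)\asymp\begin{cases}n^{-1/6},&d\le5,\\ n^{-1/d},&d\ge7,\end{cases}
$$
*and $n^{-1/6}\lesssim\mathcal E_n(\mathcal A)\lesssim n^{-1/6}\log n$ for $d=6$.*

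2. *If the laws $K(\cdot\mid z)$ are not all equal, the estimator of Section 5 satisfies*
$$
\mathbb E\sup_{c\in\mathcal C}W_1(\widehat Q^c,Q^c)\le C_K\,\bar r_n(1),
$$
*where $C_K$ may also depend on $K$.*

Appendix D contains the proof. The hypothesis excludes a Lebesgue-null set of transition matrices, and this one set serves for all sensors.

The coverage $\rho(\mathcal A)$ has no effect on the exponent. For $d\ge7$ and finite $\mathcal C$, even recording every level would not improve the order of the error (Appendix C). For $d\le5$, the $n^{-1/6}$ lower bound comes from sensors whose dependence on the state vanishes as $n$ grows.

### 4.5 Structured Dynamics

Physical models may have symmetries or forbidden transitions that place them in the exceptional set. The next result has explicit hypotheses.

**Theorem 3 (Calibration without genericity).**

1. *Suppose that, for some $a\in\mathcal A$, the matrix $P_a$ is invertible and, for all $S,S'\subset[N]$,*
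$$
\mu_a(S)=\mu_a(S')\ \Longrightarrow\ \mu_u(S)=\mu_u(S')\text{ for all }u\in\mathcal U.\tag{3}
$$
*Then $\kappa(\mathcal A)\le2N-1$.*

2. *Suppose that $\mathcal C$ is a compact interval, $c\mapsto P_c$ is real-analytic on it, and $\det P_c\not\equiv0$. Then $\kappa(\{a\})\le2N-1$ for all but finitely many $a$. For every $N$, some such family attains equality at all but finitely many $a$.*

3. *If some $v$ satisfies $P_av=0$ for all $a\in\mathcal A$ and $\|v\|_{\mathcal U}>0$, then $\kappa(\mathcal A)=\infty$.*

See Appendix E for the proof. Independent sampling is the rank-one case $P_a=\mathbf 1\mu_a$, in which part 3 applies to every nonspanning design.

### 4.6 Continuous States

For this subsection, let the state lie in $\mathbb R^p$, and let $K$ be any Markov kernel from $\mathbb R^p$ to $[0,1]^d$. At the calibration level $a$, suppose that $(Z_t)$ is a known stationary centered Gaussian process with

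$$
\mathbb EZ_0Z_0^\top=I,\qquad \mathbb EZ_0Z_t^\top=\sum_{j=1}^m\lambda_j^tA_j\quad(t\ge1),\qquad 0<|\lambda_j|<1.
$$

Covariances of this form arise from linear vibration models driven by noise. The $\lambda_j$ and $A_j$ may be complex. We assume:

- **(G1)** The products $\lambda^\alpha=\prod_j\lambda_j^{\alpha_j}$, for $\alpha\in\mathbb Z_{\ge0}^m$, are distinct.
- **(G2)** The matrices $A_j$ can be partitioned into three groups, each spanning $\mathbb C^{p\times p}$.

A scalar example has covariance $(2^{-t}+3^{-t}+5^{-t})/3$.

**Theorem 4 (Gaussian dynamics).** *Under (G1) and (G2), the law of the recording at level $a$ determines $K$ almost everywhere, up to the global substitution $z\mapsto-z$. If $\mathcal U$ is finite and each unseen state law $\mu_u$ has a known density symmetric about the origin, then $\mathcal E_n(\{a\})\to0$.*

The proof is in Appendix F. The unseen laws need not be Gaussian. We do not obtain a rate in this setting.

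## 5 From Correlations to the Empirical Objective

### 5.1 Lagged Alignment

Return to the finite-state model, and let $n\ge2L$. Estimate the left side of (1) by

$$
\widehat M^a_T(\psi)=\frac1{n-L+1}\sum_{s=0}^{n-L}\ \prod_{t\in T}\psi(X^a_{s+t}).
$$

Let $\mathcal F_j$ consist of the functions with values in $\{0,\frac12,1\}$ that are constant on each dyadic cube of side $2^{-j}$. With $J=\lceil(\log_2n)/d\rceil$, define

$$
\mathcal L(K')=\max_{1\le j\le J}2^{-jd/2}\max_{\psi\in\mathcal F_j}\ \max_{a\in\mathcal A,\ T\subset[L]}\big|M^a_T(K'\psi)-\widehat M^a_T(\psi)\big|.
$$

Choose $\widehat K\in\arg\min\mathcal L$, and put $\widehat Q^c=\mu_c\widehat K$. A minimizer exists because $\mathcal L$ depends continuously on finitely many cell probabilities.

This objective aligns source and target correlations across time. It attains the upper bounds of Theorems 1 and 2 without knowing $\kappa$ or the strength of the sensor. In the nonspanning case of Theorem 2, the proof needs only the sets $T\subset[2N-1]$ with $|T|\le3$.

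### 5.2 Prediction

Let $\mathcal C$ be finite, with probability weights $\pi_c$. The full-target risk of a predictor $h$ is

$$
\mathcal R(h)=\sum_c\pi_c\int|h(x)-c|\,dQ^c(x).
$$

Fix $\Lambda>0$, and let $\mathcal H$ be the class of $\Lambda$-Lipschitz predictors. Let $\widehat h$ minimize this risk over $\mathcal H$ with $\widehat Q^c$ in place of $Q^c$. Constants may now depend on $\Lambda$, $\mathcal C$ and $\pi$.

**Corollary 1 (Excess risk).** *Uniformly over sensors,*

$$
\mathbb E\mathcal R(\widehat h)-\inf_{\mathcal H}\mathcal R\lesssim\bar r_n(\kappa).
$$

*Conversely, suppose that some $\theta\notin\mathcal C$ has weight exactly $1/2$ on each side. Suppose also that $\xi=\sum_c\pi_c\operatorname{sign}(c-\theta)\mu_c$ is outside the span of the calibrated laws. Then every procedure with values in $\mathcal H$ has worst-case expected excess risk $\gtrsim n^{-1/6}$. If it is given only the calibrated marginals, the lower bound is a positive constant.*

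Appendix G gives the proof. Under these conditions and the hypothesis of Theorem 2, the minimax excess risk has order $n^{-1/6}$ for $d\le5$.

## 6 Examples

**Two states.** Let $\mu_a=(1-q,q)$, let $\lambda$ be the second eigenvalue of $P_a$, and put $\Delta=K\psi(2)-K\psi(1)$. The centered product of three consecutive values of $\psi(X_t)$ has mean

$$
\lambda^2q(1-q)(1-2q)\Delta^3,
$$

as in Abraham et al. (2021). If $\lambda\ne0$ and $q\ne1/2$, a cube root recovers $\Delta$, turning an $n^{-1/2}$ error into at most $O(n^{-1/6})$. Theorem 2 shows that, generically, no higher root is needed for any $N$.

**Sensors with memory.** Suppose the machine is an order-$r$ chain on a finite alphabet, with positive transition probabilities $p_c(b\mid w)$ that are analytic in $c$ on a compact interval. A sensor that reads the last $r$ symbols is memoryless on the chain of $r$-blocks. The transition matrix of that chain has determinant

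$$
\pm\prod_{|w|=r-1}\det\big(p_c(b\mid b'w)\big)_{b',b}.
$$

If no factor vanishes identically, Theorem 3 shows that all but finitely many single levels suffice.

Now allow the sensor to read $r+1$ symbols. For a word $w$ of length $r$ and a symbol $b$, the function

$$
v(z_0,\dots,z_r)=\mathbf 1\{z_0\cdots z_{r-1}=w\}\big(\mathbf 1\{z_r=b\}-p_a(b\mid w)\big)
$$

satisfies $P_av=0$ on the chain of $(r+1)$-blocks. It has $\mu_uv\ne0$ whenever $p_u(b\mid w)\ne p_a(b\mid w)$. So no single level suffices unless the dynamics are the same at all levels. For nonconstant families satisfying the determinant condition, the order $r$ of the machine is exactly the longest sensor window that one level can calibrate.

## 7 Conclusion

With generic known finite-state dynamics and a shared memoryless sensor, one recording determines the target distribution at every level. Additional levels do not change the minimax exponent until their stationary laws span the unseen ones.

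The analysis does not cover a change in the dynamics between machines. Its constants are not explicit, and they can be large for many states or nearly exceptional dynamics. The estimator is not claimed to be computationally efficient, and we report no experiments. Rates for continuous states remain open.

---

The appendices repeatedly use *binary sensors*. Fix two points of $[0,1]^d$ at distance one, and label them $y=\pm1$. For $f\in[-1,1]^N$, the sensor $K_f$ outputs $y$ with probability $(1+yf(z))/2$. Then

$$
\sup_{u\in\mathcal U}W_1(\mu_uK_f,\mu_uK_g)=\tfrac12\|f-g\|_{\mathcal U}.\tag{4}
$$

## A The Calibration Exponent

*Proof of Lemma 1.* Choose finitely many unseen levels whose laws form a basis of $\operatorname{span}\{\mu_u:u\in\mathcal U\}$. All the $\mu_u$ have uniformly bounded coordinates in this basis. Restricting $\|\cdot\|_{\mathcal U}$ to these levels therefore changes $\omega$ by at most a constant factor.

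The restricted modulus is semialgebraic by the Tarski–Seidenberg theorem. It is nondecreasing and at most $2$. Taking $f=\eta\mathbf 1$ and $g=0$ shows that it is at least $\eta$ on $(0,1]$. A positive semialgebraic function is asymptotic, as $\eta\downarrow0$, to a positive multiple of $\eta^q$ for some rational $q$ (Bochnak et al., 1998). The two bounds force $0\le q\le1$. Set $\kappa=1/q$. ∎

*Proof of Proposition 1.* We have $M^a_{\{1\}}(f)=\mu_af$. For a spanning design, this gives $\|f-g\|_{\mathcal U}\lesssim D(f,g)$, so $\kappa=1$.

Otherwise, choose $v\in[-1,1]^N$ with $\mu_av=0$ for all $a\in\mathcal A$ and $\|v\|_{\mathcal U}>0$. The vectors $\delta v$ and $-\delta v$ have equal correlations of orders one and two. Hence

$$
D(\delta v,-\delta v)\le2\delta^3\qquad(0\le\delta\le1),\tag{5}
$$

and $\kappa\ge3$. The sensors $K_v$ and $K_{-v}$ have the same calibrated marginals. By (4), an estimator based on these marginals has expected error at least $\|v\|_{\mathcal U}/2$ for one of the two. ∎

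## B Proof of the Upper Bound

We may assume that $\kappa<\infty$ and $n\ge2L$, since the loss is bounded.

**Concentration.** Fix $a$, $T$ and a function $\psi$ with values in $[0,1]$. Consider the Doob martingale of the sum defining $\widehat M^a_T(\psi)$, revealing $(Z_i,X_i)$ at step $i$.

- Summands whose windows end before $i$ contribute nothing to the $i$th increment.
- At most $L$ windows contain $i$, and each contributes at most one.
- The contributions of later windows decay geometrically in their distance from $i$, because $P_a$ is irreducible and aperiodic.

The increments are thus bounded independently of $K$ and $\psi$. Azuma's inequality gives a constant $b>0$ such that

$$
\mathbb P\big(|\widehat M^a_T(\psi)-M^a_T(K\psi)|>x\big)\le2e^{-bnx^2}.
$$

Since $|\mathcal F_j|=3^{2^{jd}}$, a union bound yields

$$
\mathbb P\big(\mathcal L(K)>xn^{-1/2}\big)\lesssim\sum_{j\ge1}\exp\{2^{jd}(\log3-bx^2)\}.
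$$

Integrating over large $x$ gives $\mathbb E\mathcal L(K)\lesssim n^{-1/2}$. Because $\mathcal L(\widehat K)\le\mathcal L(K)$,

$$
D(\widehat K\psi,K\psi)\le\eta_j:=2^{1+jd/2}\mathcal L(K)\qquad(\psi\in\mathcal F_j,\ j\le J).\tag{6}
$$

**Summing over scales.** Let $\Omega$ be a union of dyadic cubes of side $2^{-j}$. By (6) and Lemma 1,

$$
\sup_{c\in\mathcal C}|\widehat Q^c(\Omega)-Q^c(\Omega)|\lesssim\eta_j^{1/\kappa}.\tag{7}
$$

This is trivial if $\eta_j>1$. At calibrated levels, it follows by taking $T=\{1\}$.

The dyadic transport inequality (Weed & Bach, 2019) states that, for probability measures on the cube,

$$
W_1(Q,Q')\lesssim2^{-J}+\sum_{j=1}^J2^{-j}\max_\Omega|Q(\Omega)-Q'(\Omega)|,
$$

where the $j$th maximum is over unions of cubes of side $2^{-j}$. Combining this with (7) and Jensen's inequality gives

$$
\mathbb E\sup_cW_1(\widehat Q^c,Q^c)\lesssim2^{-J}+\sum_{j=1}^J2^{-j}\Big(\frac{2^{jd}}n\Big)^{1/(2\kappa)}\lesssim\bar r_n(\kappa).\tag{8}
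$$

∎

## C Proof of the Lower Bound

Fix $a\in\mathcal A$, and write $P=P_a$ and $\mu=\mu_a$. Let $p_f^{(n)}$ be the law of $n$ readings from $K_f$ at this level.

**Lemma 2 (Relative entropy of recordings).** *There is $\varepsilon\in(0,1]$ such that, for all $n$ and all $f,g\in[-\varepsilon,\varepsilon]^N$,*

$$
\mathrm{KL}(p_f^{(n)}\,\|\,p_g^{(n)})\lesssim nD(f,g)^2.
$$

*Proof.* For a history $y=(y_1,\dots,y_t)$, let $m_y(f)$ be the conditional mean of the next output. We will bound $|m_y(f)-m_y(g)|$ by a multiple of $D(f,g)$, uniformly over histories of all lengths.

*Step 1: a common domain of analyticity.* We have $m_y(f)=\nu_tf$, where the prediction filter satisfies $\nu_0=\mu$ and

$$
\nu_s=(\nu_{s-1}+e_s)P,\qquad
e_s=y_s\,\frac{\nu_{s-1}\operatorname{diag}(f)-(\nu_{s-1}f)\nu_{s-1}}{1+y_s\nu_{s-1}f}.
$$

Run this recursion for complex $f$. It preserves $\nu_s\mathbf 1=1$, and $e_s\mathbf 1=0$. On complex row vectors with sum zero, $P$ has spectral radius below one. Choose a norm on this space in which $P$ contracts by a factor $\vartheta<1$.

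For small enough $\delta\in(0,1]$, the bounds $\|\nu_{s-1}-\mu\|\le1$ and $\|f\|_\infty\le\delta$ imply $|\nu_{s-1}f|\le1/2$ and $\vartheta(1+\|e_s\|)\le1$. They therefore imply $\|\nu_s-\mu\|\le1$. By induction, every $m_y$ is holomorphic and bounded by $1/2$ on the same polydisc of radius $\delta$.

*Step 2: membership in the ideal.* The probability of the history $y$ is

$$
p_f(y)=2^{-t}\sum_{T\subset[t]}M_T^a(f)\prod_{s\in T}y_s,
$$

and $m_y(f)=\{p_f(y,+1)-p_f(y,-1)\}/p_f(y)$. Put $h_y(f,g)=m_y(f)-m_y(g)$. It equals an element of $\mathfrak J$ divided by $p_f(y)p_g(y)$, and this denominator is nonzero at the origin. Since $\mathfrak J$ is a homogeneous ideal, every homogeneous Taylor component of $h_y$ belongs to $\mathfrak J$.

*Step 3: division with uniform bounds.* We use a weighted norm, as in the classical Grauert–Hironaka division theorem. Write $x=(f,g)$. Take a monic homogeneous Gröbner basis $(H_i)$ of $\mathfrak J$ for the lexicographic order, with leading monomials $x^{\alpha_i}$ (Cox et al., 2015).

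For positive radii $\varrho=(\varrho_1,\dots,\varrho_{2N})$, put $\|\sum b_\alpha x^\alpha\|_\varrho=\sum|b_\alpha|\varrho^\alpha$. We can choose the radii so that

$$
\|H_i-x^{\alpha_i}\|_\varrho\le\tfrac12\varrho^{\alpha_i}\quad\text{for all }i.
$$

Indeed, take $\varrho_k=R^{B^{2N-k}}$, where the integer $B$ exceeds all degrees in the basis and $R$ is large. By homogeneity, we may then rescale all radii so that they are at most $\delta/2$.

Let $h\in\mathfrak J$ be homogeneous and nonzero. Its leading term has the form $bx^{\beta+\alpha_i}$. Subtracting $bx^\beta H_i$ leaves a homogeneous element of $\mathfrak J$ that is zero or has a smaller leading monomial. It also lowers the norm by at least $\frac12|b|\varrho^{\beta+\alpha_i}$. Repeating until zero is reached gives

$$
h=\sum_iq_iH_i,\qquad\sum_i\|q_i\|_\varrho\,\varrho^{\alpha_i}\le2\|h\|_\varrho.
$$

Set $\varepsilon=\min_k\varrho_k$, and apply (2) to the finitely many $H_i$. On $[-\varepsilon,\varepsilon]^{2N}$ we obtain $|h|\lesssim\|h\|_\varrho D$, with a constant independent of $h$ and its degree.

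*Step 4: conclusion.* By Step 1 and Cauchy's estimates, $\|h_y\|_\varrho\le\sum_\alpha2^{-|\alpha|}=4^N$. Summing Step 3 over the homogeneous components gives $|h_y(f,g)|\lesssim D(f,g)$, uniformly in $y$.

Two sign variables with means $m,m'\in[-\frac12,\frac12]$ have relative entropy at most $(m-m')^2/(1-m'^2)\le\frac43(m-m')^2$. The chain rule now proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Take one $\varepsilon$ valid for all $a\in\mathcal A$. For a small constant $b>0$, choose $f,g$ attaining $\omega(bn^{-1/2})$. Homogeneity gives $D(\varepsilon f,\varepsilon g)\le bn^{-1/2}$. By Lemma 2 and Pinsker's inequality, the full data under $K_{\varepsilon f}$ and $K_{\varepsilon g}$ are within total variation $1/2$. Le Cam's two-point inequality and (4) yield

$$
\mathcal E_n\gtrsim\omega(bn^{-1/2})\gtrsim n^{-1/(2\kappa)}.
$$

The bound $n^{-1/d}$ follows from a standard construction. Put $m=2|\mathcal A|n$, and choose $2m$ points of the cube at mutual distance $\gtrsim n^{-1/d}$, grouped into $m$ pairs. For $\sigma\in\{\pm1\}^m$, let $Q_\sigma$ be uniform on the points that $\sigma$ selects, one from each pair. Let the sensor output $Q_\sigma$ in every state.

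Under a uniform prior on $\sigma$, at least $m/2$ coordinates remain uniform given the data. Two independent posterior draws $\sigma,\sigma'$ thus differ in at least $m/4$ coordinates on average. Hence $\mathbb EW_1(Q_\sigma,Q_{\sigma'})\gtrsim n^{-1/d}$. By the triangle inequality, every estimator has Bayes error at least half of this. The argument applies to any fixed number of recordings, at any levels. ∎

## D Proof of Single-Level Calibration

We express failure of a cubic stability estimate as a closed algebraic condition on $P$, and then exhibit one matrix that does not satisfy the condition. That matrix is built from the following basis.

**Lemma 3 (Nondegenerate triple products).** *There are a positive probability vector $\mu$ and an orthonormal basis $\varphi_0=\mathbf 1,\varphi_1,\dots,\varphi_{N-1}$ of $L^2(\mu)$ such that*

$$
\det\big(\mu(\varphi_i\varphi_j\varphi_l)\big)_{j,l\in S}\ne0
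$$

*for every $i\in[N-1]$ and every nonempty $S\subset[N-1]$.*

*Proof.* Index the columns of $O\in SO(N)$ by $0,\dots,N-1$. If column $0$ has no zero entry, set $\mu(z)=O_{z0}^2$ and $\varphi_j(z)=O_{zj}/O_{z0}$. Every positive $\mu$ with an orthonormal basis beginning with $\mathbf 1$ arises this way, after changing the sign of $\varphi_1$ if necessary. That change affects the determinants only by signs.

After clearing denominators, each determinant is an analytic function on the connected manifold $SO(N)$. It therefore suffices to find a separate example for each pair $(i,S)$.

Choose a positive $\mu$ and a function $\varphi$ of mean zero and variance one that takes two values with unequal probabilities. Then $\varphi^2=1+\beta\varphi$, where $\beta=\mu(\varphi^3)\ne0$. In particular, $1/\varphi=\varphi-\beta$. The form $b(f,g)=\mu(\varphi fg)$ is nondegenerate on $\mathbb R^N$, and

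$$
b(1/\varphi,1/\varphi)=-\beta,\qquad b(1/\varphi,\mathbf 1)=1,\qquad b(\mathbf 1,\mathbf 1)=0.
$$

So $b$ is nondegenerate on $\operatorname{span}\{1/\varphi\}$ and on $\operatorname{span}\{1/\varphi,\mathbf 1\}$. It is therefore nondegenerate on their $b$-orthogonal complements, which are

$$
E=\{f:\mu f=0\},\qquad E'=\{f:\mu f=\mu(\varphi f)=0\}.
$$

A nondegenerate symmetric form has an orthogonal basis starting with any nonisotropic vector, and $b(\varphi,\varphi)=\beta\ne0$. If $i\in S$, we can thus choose an $|S|$-dimensional subspace of $E$ that contains $\varphi$ and on which $b$ is nondegenerate. If $i\notin S$, then $|S|\le N-2$, and we choose an $|S|$-dimensional subspace of $E'$ on which $b$ is nondegenerate.

In either case, take an $L^2(\mu)$-orthonormal basis of $E$ with $\varphi_i=\varphi$ and with $(\varphi_j)_{j\in S}$ spanning the chosen subspace. The determinant in question is the Gram determinant of $b$ on that subspace, so it is nonzero. ∎

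**Lemma 4 (Cubic stability).** *There is a nonzero polynomial $\Phi_N$ with the following property. If $a\in\mathcal A$ and $\Phi_N(P_a)\ne0$, then for all $f,g\in[-1,1]^N$,*

$$
\|f-g\|\lesssim\min\Big\{D(f,g)^{1/3},\ \frac{D(f,g)}{\|f^\circ\|^2}\Big\},\qquad f^\circ=f-(\mu_af)\mathbf 1.
$$

*The norms are Euclidean, and the second bound is omitted if $f^\circ=0$.*

*Proof. Step 1: the exceptional set is algebraic.* Let $\mathcal P$ be the set of complex matrices with $P\mathbf 1=\mathbf 1$ for which the eigenvalue $1$ is algebraically simple. It is Zariski-open in the affine space of matrices with unit row sums. The left eigenvector $\mu$ normalized by $\mu\mathbf 1=1$ is a regular function on $\mathcal P$, since

$$
\mathbf 1\mu=\operatorname{adj}(I-P)/\operatorname{tr}\operatorname{adj}(I-P).
$$

Put $f^\circ=f-(\mu f)\mathbf 1$. For $s,t\in[N-1]$, define quadratic and cubic forms on $V=\mathbb C^N/\mathbb C\mathbf 1$ by

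$$
B_s(f)=\mu\operatorname{diag}(f^\circ)P^sf^\circ,\qquad
G_{st}(f)=\mu\operatorname{diag}(f^\circ)P^s\operatorname{diag}(f^\circ)P^tf^\circ.
$$

We use the same symbols for their symmetric polarizations. Call $P$ *exceptional* if there are $v\in V\setminus\{0\}$ and $(x,w)\in V^2\setminus\{0\}$ such that, for all $s,t$,

$$
w\wedge v=0,\qquad B_s(x,v)=0,\qquad 3G_{st}(x,x,v)+G_{st}(w,w,v)=0.\tag{9}
$$

These equations are homogeneous in $v$ and, separately, in $(x,w)$. They define a Zariski-closed subset of $\mathcal P\times\mathbb P(V)\times\mathbb P(V^2)$. Projection along a complex projective variety preserves closedness, by the main theorem of elimination theory (Cox et al., 2015). The exceptional set is therefore Zariski-closed in $\mathcal P$.

*Step 2: one nonexceptional matrix.* Take the basis of Lemma 3. Define $P\mathbf 1=\mathbf 1$ and $P\varphi_j=\lambda_j\varphi_j$, with distinct $\lambda_j\in(0,1)$. This matrix lies in $\mathcal P$ and is self-adjoint in $L^2(\mu)$. It need not have nonnegative entries.

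Write $f^\circ=\sum_{j\ge1}f_j\varphi_j$ and $\Gamma_{ij}(f)=\sum_{l\ge1}\mu(\varphi_i\varphi_j\varphi_l)f_l$. Then

$$
B_s(f)=\sum_j\lambda_j^sf_j^2,\qquad G_{st}(f)=\sum_{i,j}\lambda_i^s\lambda_j^t\,f_if_j\Gamma_{ij}(f).
$$

Suppose that (9) has a solution, and write $w=\tau v$. The matrix $(\lambda_j^s)$ is invertible, so the equations also hold for each of the forms $f_j^2$ and $f_if_j\Gamma_{ij}(f)$. That is, for all $i,j$,

$$
x_jv_j=0,\qquad(v_ix_j+x_iv_j)\Gamma_{ij}(x)+(x_ix_j+\tau^2v_iv_j)\Gamma_{ij}(v)=0.
$$

Fix $i$ with $v_i\ne0$, so that $x_i=0$.

- If $x\ne0$, let $S$ be its support. For $j\in S$ we have $v_j=0$, and the second equation gives $\Gamma_{ij}(x)=0$.
- If $x=0$, then $\tau\ne0$. Let $S$ be the support of $v$. The second equation gives $\Gamma_{ij}(v)=0$ for $j\in S$.

In both cases, the matrix of Lemma 3 for $(i,S)$ has a nonzero kernel vector. This is a contradiction.

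The exceptional set is thus contained in the zero set of a nonzero polynomial. Multiplying that polynomial by the one with conjugate coefficients gives a real polynomial $\Phi_N$.

*Step 3: the estimate.* Let $P=P_a$ be nonexceptional. Identify the real part of $V$ with the vectors of $\mu_a$-mean zero. By compactness and homogeneity, for real $v,x,w$ with $\|v\|=1$, $w\in\mathbb Rv$ and $R=\|(x,w)\|>0$,

$$
\max_{s,t}\Big\{\frac{|B_s(x,v)|}{R},\ \frac{|3G_{st}(x,x,v)+G_{st}(w,w,v)|}{R^2}\Big\}\gtrsim1.\tag{10}
$$

Given $f,g\in[-1,1]^N$, put $x=(f^\circ+g^\circ)/2$ and $w=(f^\circ-g^\circ)/2$. Then

$$
B_s(f)-B_s(g)=4B_s(x,w),\qquad G_{st}(f)-G_{st}(g)=6G_{st}(x,x,w)+2G_{st}(w,w,w).
$$

The forms $B_s$ and $G_{st}$ are centered correlations. They are therefore polynomials in the $M_T^a$ with $T\subset[2N-1]$ and $|T|\le3$. Both differences lie in $\mathfrak J$ and are $O(D(f,g))$ by (2).

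If $w\ne0$, apply (10) with $v=w/\|w\|$. Since $R$ is bounded, we get

$$
\|w\|R^2\lesssim D(f,g),
$$

which also holds for $w=0$. Finally, $R\ge\max(\|w\|,\|f^\circ\|/2)$, $|\mu_a(f-g)|\le D(f,g)\le2$, and $\|f^\circ\|$ is bounded. Both claimed bounds follow. ∎

*Proof of Theorem 2.* Lemma 4 gives $\kappa\le3$. Proposition 1 and Theorem 1 then prove part 1.

For part 2, the laws $K(\cdot\mid z)$ do not all agree on some dyadic cube $I_0$, of side $2^{-j_0}$ say. Thus $\sigma=\|(K\mathbf 1_{I_0})^\circ\|>0$. The finitely many $n$ with $J<j_0$ can be absorbed into $C_K$.

For $j_0\le j\le J$, Lemma 4 and (6) give

$$
\|(\widehat K-K)\psi\|\lesssim\eta_j/\sigma^2\quad\text{whenever }\psi\in\mathcal F_j\text{ and }\|(K\psi)^\circ\|\ge\sigma/4.
$$

This applies to $\mathbf 1_{I_0}$. For any union $\Omega$ of cubes of side $2^{-j}$, it also applies to at least one of $\mathbf 1_\Omega$ and $(\mathbf 1_\Omega+\mathbf 1_{I_0})/2$. By linearity, $\|(\widehat K-K)\mathbf 1_\Omega\|\lesssim\eta_j/\sigma^2$.

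For $j<j_0$, use the bound at scale $j_0$. Thus (7) holds with exponent one and a constant depending on $K$. The summation in (8) gives $C_K\bar r_n(1)$. ∎

## E Proof of Calibration without Genericity

*Part 1.* Since $P_a$ is invertible, the Cayley–Hamilton theorem gives $I=\sum_{s=1}^Nb_sP_a^s$. Insert this identity between consecutive factors of $\mu_a\operatorname{diag}(f)^k\mathbf 1$. This expresses $\mu_a(f^k)$ as a fixed linear combination of correlations $M^a_T(f)$. By (2),

$$
|\mu_a(f^k)-\mu_a(g^k)|\lesssim D(f,g)\qquad(k\le2N-1).\tag{11}
$$

Sort the at most $2N$ distinct values of $f$ and $g$, and consider a gap of length $\gamma\le2$ between consecutive values. Interpolate, at all these values, the function that is zero below the gap and one above it.

A divided difference of order $k\ge1$ on consecutive nodes vanishes unless the nodes straddle the gap. If they do, the denominator in its recursion is at least $\gamma$. By induction, its absolute value is at most $(2/\gamma)^k$. Newton's formula shows that the interpolating polynomial has degree at most $2N-1$ and coefficients $O(\gamma^{-(2N-1)})$. For $\tau$ in the gap, (11) therefore gives

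$$
|\mu_a\{f>\tau\}-\mu_a\{g>\tau\}|\lesssim\min\{1,D\gamma^{-(2N-1)}\}\le D^{1/(2N-1)}/\gamma.
$$

There are finitely many pairs of subsets of $[N]$. Hence (3) implies $|\mu_u(S)-\mu_u(S')|\lesssim|\mu_a(S)-\mu_a(S')|$, uniformly in $u$. Integrating in $\tau$ and summing over the gaps gives $\|f-g\|_{\mathcal U}\lesssim D^{1/(2N-1)}$.

*Part 2.* The stationary law is analytic in $c$. Each of the finitely many functions $\mu_c(S)-\mu_c(S')$ either vanishes identically or has finitely many zeros. The function $\det P_c$ has finitely many zeros. Part 1 therefore applies to all but finitely many $a$.

For sharpness, take $\mathcal C=[0,1]$, $\mu_c(z)\propto e^{cz}$ and $P_c=(I+\mathbf 1\mu_c)/2$. These matrices are invertible, and the unseen laws span $\mathbb R^N$. Every power of $P_a$ is a combination of $I$ and $\mathbf 1\mu_a$. So $M^a_T(v)$ is a combination of products $\prod_i\mu_a(v^{k_i})$ with $\sum_ik_i=|T|$.

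By the Borsuk–Ulam theorem, the $N-1$ odd functions $\mu_a(v),\mu_a(v^3),\dots,\mu_a(v^{2N-3})$ have a common zero $v$ on the unit sphere of $\mathbb R^N$. For this $v$, all correlations of odd order below $2N-1$ vanish. Thus $D(\delta v,-\delta v)\le2\delta^{2N-1}$ for $\delta\le1$, while $\|v\|_{\mathcal U}>0$. Hence $\kappa\ge2N-1$.

*Part 3.* Scale $v$ into $[-1,1]^N$. For $|T|\ge2$, the matrix expression for $M^a_T(v)$ ends in $P_a^sv=0$, with $s\ge1$. Also $\mu_av=\mu_aP_av=0$. Hence $D(v,0)=0$, and $\omega(\eta)\ge\|v\|_{\mathcal U}$ for all $\eta$. ∎

## F Proof for Gaussian Dynamics

**Lemma 5.** *Assume (G1) and (G2). Let $f,g:\mathbb R^p\to\mathbb R$ be bounded and measurable. Suppose that $M_T^a(f)=M_T^a(g)$ whenever $|T|\le4$ and all gaps in $T$ are sufficiently large. Then either $g(z)=f(z)$ almost everywhere or $g(z)=f(-z)$ almost everywhere.*

*Proof. Step 1: a uniqueness principle.* Suppose that $h(x)=\sum b_\alpha x^\alpha$ is holomorphic near $0\in\mathbb C^m$ and vanishes at $\lambda^s=(\lambda_j^s)_j$ for all large $s$. We claim that $h\equiv0$.

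Otherwise, let $\varrho=\max\{|\lambda^\alpha|:b_\alpha\ne0\}$. Finitely many indices attain this maximum. By absolute convergence, the others contribute $o(\varrho^s)$ to $h(\lambda^s)$. So the sum of $b_\alpha(\lambda^\alpha/\varrho)^s$ over the maximizing indices tends to zero. By (G1), however, its Cesàro mean square tends to the sum of the corresponding $|b_\alpha|^2$, which is positive. This proves the claim.

*Step 2: varying all cross-covariances.* Let $W_1,\dots,W_4$ be jointly Gaussian, with standard marginals and cross-covariances $\mathbf R=(R_{ik})_{i<k}$. For $S\subset[4]$, put

$$
F_S(\mathbf R)=\mathbb E\prod_{i\in S}f(W_i)-\mathbb E\prod_{i\in S}g(W_i).
$$

The Gaussian density formula shows that $F_S$ extends holomorphically to a complex ball about $0$.

Write $A(x)=\sum_jx_jA_j$. Using coordinatewise products, define $\Psi(x,y,z)=\mathbf R$ by

$$
(R_{12},R_{13},R_{14})=(A(x),A(xy),A(xyz)),\quad(R_{23},R_{24})=(A(y),A(yz)),\quad R_{34}=A(z).
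$$

Four times with gaps $s_1,s_2,s_3$ have cross-covariances $\Psi(\lambda^{s_1},\lambda^{s_2},\lambda^{s_3})$. Applying Step 1 to each block of variables in turn shows that $F_S\circ\Psi$ vanishes near $0$.

Now take a point at which $(y_j,z_j)$ equals $(0,0)$, $(1,0)$ and $(1,1)$ on the three groups of (G2), respectively. For an arbitrary matrix $E$:

- Varying $x$ within one group changes $(R_{12},R_{13},R_{14})$ by $(E,0,0)$, $(E,E,0)$ or $(E,E,E)$, and fixes the other three blocks.
- Varying $y$ within one group changes $(R_{23},R_{24})$ by $(E,0)$ or $(E,E)$, and fixes $R_{34}$.
- Varying $z$ changes $R_{34}$ by $E$.

The differential of $\Psi$ is therefore surjective at this point. Since its minors are polynomials, it is also surjective at points arbitrarily close to $0$. Thus $F_S$ vanishes on an open set, and hence identically.

*Step 3: Hermite coefficients.* Let $\phi$ be the standard Gaussian density, and put $\hat f(\alpha)=\int f\,\partial^\alpha\phi$. Up to nonzero factors these are the Hermite coefficients, so they determine $f$.

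Differentiating a Gaussian density in the covariance of two distinct coordinates is the same as differentiating once in each of those coordinates (Price, 1958). Differentiating $F_S$ at $0$ therefore gives

$$
\prod_{i\in S}\hat f(\alpha_i)=\prod_{i\in S}\hat g(\alpha_i)
$$

whenever $(|\alpha_i|)_{i\in S}$ is the degree sequence of a loopless multigraph. We use three such sequences.

- The sequence $(k,k,k)$, with $k$ even, gives $\hat f(\alpha)=\hat g(\alpha)$ for even $|\alpha|$.
- The sequence $(k,k)$ gives $\hat f(\alpha)=\pm\hat g(\alpha)$ for every $\alpha$.
- For odd $k\le l$, the sequence $(k,l,l,l)$ is realized by a $k$-fold perfect matching together with $(l-k)/2$ copies of a triangle. It gives $\hat f(\alpha)\hat f(\beta)^3=\hat g(\alpha)\hat g(\beta)^3$ for $|\alpha|=k$ and $|\beta|=l$.

The last identity forces one common sign on all nonzero odd coefficients. This proves the lemma. ∎

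*Proof of Theorem 4.* Suppose that $K$ and $K'$ give the same correlations (1) for all continuous $\psi$ and all $T$ with $|T|\le4$ and large gaps. By Lemma 5, the space $C([0,1]^d)$ is the union of the two subspaces

$$
\{\psi:K'\psi(z)=K\psi(z)\text{ a.e.}\},\qquad\{\psi:K'\psi(z)=K\psi(-z)\text{ a.e.}\}.
$$

A vector space is not the union of two proper subspaces, so one of them is the whole space. Passing to a countable dense set of functions $\psi$ proves the identification claim. If $\mu_u$ has a symmetric density, it follows that $\mu_uK=\mu_uK'$.

For uniform consistency, identify sensors that agree almost everywhere. Give them the weakest topology in which $K\mapsto\int h\,K\psi\,dz$ is continuous for every $h\in L^1(\mathbb R^p)$ and every continuous $\psi$. This space of Young measures is compact, because the output space is compact (Valadier, 1990).

Each map $K\mapsto\mu_uK$ is continuous in $W_1$. For large gaps, the vector $(Z_t)_{t\in T}$ has a density. Approximating that density in $L^1$ by finite sums of products shows that $K\mapsto M^a_T(K\psi)$ is also continuous.

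Fix $\epsilon>0$. The pairs $(K,K')$ with $\max_uW_1(\mu_uK,\mu_uK')\ge\epsilon$ form a compact set, and each such pair is separated by some correlation with large gaps. Finitely many correlations therefore separate all these pairs by a common margin $\eta>0$.

The joint Gaussian law of two distant translates of a fixed nondegenerate block converges in total variation to the product law. The empirical versions of the chosen correlations thus have variance tending to zero, uniformly in $K$. Choose any sensor that matches them to within $\eta/3$, if one exists. With probability tending to one, uniformly in $K$, the true sensor is such a match, and the chosen sensor then has error below $\epsilon$. The loss is bounded and $\epsilon$ is arbitrary, so $\mathcal E_n\to0$. ∎

## G Proof of the Prediction Bounds

For $h\in\mathcal H$, the function $|h-c|$ is $\Lambda$-Lipschitz. Hence

$$
\mathcal R(\widehat h)-\inf_{\mathcal H}\mathcal R\le2\Lambda\max_cW_1(\widehat Q^c,Q^c),
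$$

and (8) gives the upper bound.

For the lower bounds, choose $v\in[-1,1]^N$ with $\mu_av=0$ for all $a\in\mathcal A$ and $\xi v>0$. Let $\mathcal R_\pm$ be the risks under $K_{\pm\delta v}$, and put $R_0=\sum_c\pi_c|\theta-c|$. Since $\theta$ is a median, every predictor satisfies

$$
\mathcal R_+(h)+\mathcal R_-(h)=\sum_{y=\pm1}\sum_c\pi_c|h(y)-c|\ge2R_0.
$$

Let $\gamma=\min\{\Lambda/2,\operatorname{dist}(\theta,\mathcal C)\}$. The predictors $h_\pm(y)=\theta\pm\gamma y$ extend to members of $\mathcal H$. Direct substitution gives

$$
\mathcal R_\pm(h_\pm)=R_0-\gamma\delta\,\xi v.
$$

For every $h\in\mathcal H$, the two excess risks are therefore nonnegative and sum to at least $2\gamma\delta\,\xi v$.

By (5) and Lemma 2, for $\delta\le\varepsilon$ the relative entropy between the two data distributions is $O(n\delta^6)$. Taking $\delta$ to be a small multiple of $n^{-1/6}$ and applying Le Cam's inequality proves the first lower bound. The calibrated marginals agree for every $\delta$, so taking $\delta=1$ proves the second. ∎
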